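# Learning to Match Top Players in Intransitive Games: The Sharp Gap-Dependent Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A good match scheduler wastes few matches on weak players. When one player beats all the others, the optimal regret is $\sum_x 1/\Delta_x$ up to logarithmic factors, where $\Delta_x$ is the rating gap of player $x$. We find the corresponding law for arbitrary intransitive games, with players rated by Nash averaging. If $s$ players share the top rating, the law is

$$\sum_{x:\Delta_x>0}\frac1{\Delta_x}+\frac{s^2}{\Delta_{\min}} .$$

A first-order algorithm with $O(n)$ memory attains this bound for $n$ players, up to logarithmic factors. It needs no knowledge of the gaps, no condition number and no uniqueness of the equilibrium. It also has worst-case regret $\tilde O(\sqrt{nT})$ over $T$ matches. A construction based on Paley tournaments shows that both terms are necessary for any scheduler with a nontrivial worst-case guarantee. In multidimensional Elo games with $2k$ cyclic dimensions and a unique equilibrium, the second term is at most $(2k+1)^2/\Delta_{\min}$.

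## 1 Introduction

Agents are commonly evaluated by playing them against each other, and matches can be costly. Yan et al. (2022) cast the choice of matches as a dueling bandits problem. Each match is charged the average amount by which its two participants fall short of the top Elo rating. They sought a scheduler with low regret and cheap gradient updates that also works in intransitive games.

The last goal was left without a guarantee. Their theorem concerns transitive games, and it assumes a rating gap that grows with the horizon. Their extension to multidimensional Elo (mElo) is tested only empirically.

For intransitive games, Balduzzi et al. (2018) introduced *Nash averaging* alongside mElo. It rates each player by its payoff against an equilibrium mixture of players. In a transitive Elo game it recovers the Elo ratings up to a shift. In general, a whole cycle of players ties for first place. We ask how the cost of scheduling depends on these ratings.

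It is not clear that the ratings control this cost at all. Nash averages are discontinuous, so an undetectable change in the game can move a top player far down the table. The equilibrium may be non-unique, or may put arbitrarily small mass on essential players. In addition, the known self-play bounds contain a $\sqrt T$ term as soon as the equilibrium is mixed.

We make three contributions.

1. We give a scheduler, Tier-Nash, whose regret in every game is $\tilde O(\sum_x1/\Delta_x+s^2/\Delta_{\min})$ (Theorem 1). No other property of the game enters.
2. We prove a matching lower bound for each profile of gaps (Theorem 2). Even a single weak player may have to play order $s^2/\Delta^2$ matches, in place of the familiar $1/\Delta^2$.
3. We deduce a guarantee for mElo games (Corollary 1). In the transitive case it bounds exactly the regret of Yan et al.

Throughout, $\tilde O$ hides polylogarithmic factors in $n$, $T$ and the inverse failure probability.

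## 2 Related Work

**Dueling bandits.** With a Condorcet winner, Saha and Gaillard (2022) obtain regret $O(\sum_x\log T/\Delta_x)$. Dudík et al. (2015) removed the Condorcet assumption by using the equilibrium as the benchmark, under the name von Neumann winner. They obtain $\tilde O(\sqrt{nT})$ through the sparring method of Ailon, Karnin and Joachims (2014).

The closest results are those of Balsubramani et al. (2016) and Ito et al. (2025). The first gives $\tilde O(\sqrt{sT})$ plus a game-dependent constant when the equilibrium is unique. The second gives $O(\sqrt{(s-1)T}+\sum_x\log T/\Delta_x)$, with the same gaps as ours. These works bound regret against the best fixed player, which dominates our regret. For regret in the rating scale, we replace the $\sqrt T$ term by its optimal gap-dependent counterpart.

**Other objectives.** Ramamohan, Rajkumar and Agarwal (2016) obtain logarithmic regret for several tournament solutions, in terms of individual pairwise margins. Maiti, Jamieson and Ratliff (2023) and Zhang (2026) obtain polylogarithmic regret relative to the game value against an outside opponent, with matrix-dependent constants. For the Borda score, which is a row average like the transitive part of mElo, the minimax regret has order $n^{1/3}T^{2/3}$ up to logarithms (Saha, Koren and Mansour 2021). In reinforcement learning, multiple optimal actions cause an extra $1/\Delta_{\min}$ term that is linear in their number (Xu, Ma and Du 2021).

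**Techniques.** We use the log-barrier regularizer (Foster et al. 2016; Wei and Luo 2018) and optimistic bonuses in the spirit of Auer et al. (2002). Our harmonic weights are reminiscent of Successive Rejects (Audibert, Bubeck and Munos 2010). The first term of our lower bound follows the argument of Lai and Robbins (1985). To our knowledge, the rank-dependent sampling rule and the construction forcing $s^2/\Delta_{\min}$ are new.

## 3 Methodology

### 3.1 Background

A game on $n\ge2$ players is a skew-symmetric matrix $A\in[-1,1]^{n\times n}$. In round $t\le T$, the scheduler chooses $(x_t,y_t)\in[n]^2$ and observes $o_t\in[-1,1]$ with conditional mean $A_{x_ty_t}$. As usual, $x_t=y_t$ is allowed. For wins and losses, $o_t=\pm1$ and $A_{xy}=2P_{xy}-1$, where $P_{xy}$ is the probability that $x$ beats $y$.

An *equilibrium* is a probability vector $p^*$ with $Ap^*\le0$. One exists by the minimax theorem. Fix any equilibrium, for example the one of maximum entropy. The Nash average is $r^*=Ap^*$. Since $p^{*\top}Ap^*=0$, the top rating is $0$. The gaps and the cumulative regret are

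$$\Delta=-Ap^*,\qquad R(T)=\sum_{t=1}^T\frac{\Delta_{x_t}+\Delta_{y_t}}2 .$$

If $\Delta=0$ there is no regret. Otherwise, let $s$ be the number of zero entries of $\Delta$, let $\Delta_{\min}$ be its smallest positive entry, and define

$$H(\Delta)=\sum_{x:\Delta_x>0}\frac1{\Delta_x}+\frac{s^2}{\Delta_{\min}} .$$

### 3.2 Tier-Nash Algorithm

Given $T\ge2$ and $\delta\in(0,1)$, we use the following notation.

- $L=36+\log(nT/\delta)$, $\;W=(1+\log_2T)(1+\log n)$ and $U=100LW$.
- $\mathcal P$ is the set of probability vectors with all entries at least $1/(nT)$.
- $V_x$ is the *credit* of player $x$, the total weight it has received so far.
- $G_x$ is its estimated cumulative payoff, and $D_x$ is a variance tally.

**Algorithm 1 (Tier-Nash).** Initialize $V_x=1/n$, $G_x=0$, $D_x=1$ and $w_x=0$ for all $x$. In each round:

1. Let the *tier* $v_x$ be the largest number $2^\ell/n\le V_x$ with $\ell$ an integer. Let the *rank* be $\kappa_x=|\{y:v_y\ge v_x\}|$. Set $w_x\leftarrow\max\{w_x,1/\kappa_x\}$.
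2. With $r_x=G_x+2\sqrt{LD_x}$, compute
$$p=\arg\max_{u\in\mathcal P}\Big\{\langle u,r\rangle+\sum_xw_x\log u_x\Big\}.$$
3. With $\kappa_{xy}=\max\{\kappa_x,\kappa_y\}$, set
$$Q_{xy}=nL+\kappa_{xy}^2\min\{v_x,v_y\},\qquad \eta=\Big(\sum_{x,y}p_xp_yQ_{xy}\Big)^{-1}.$$
4. Choose $(x_t,y_t)=(x,y)$ with probability $\eta p_xp_yQ_{xy}$, and observe $o_t$.
5. For each $x$, put
$$g_x=\frac{o_t(\mathbb 1\{x_t=x\}-\mathbb 1\{y_t=x\})}{2p_xQ_{x_ty_t}},\qquad h_x=\frac{\eta}{2p_x}\sum_y\frac{p_y}{Q_{xy}} .$$
6. Update $G_x\leftarrow G_x+g_x$, $\;D_x\leftarrow D_x+g_x^2+h_x$ and $V_x\leftarrow V_x+\eta p_x$.

After $T$ rounds, output $\bar p=V/\|V\|_1$.

**Algorithm overview.** Sparring would draw both players from $p$. Here $p$ determines how credit is assigned, and the factor $Q$ moves matches away from players with little credit. Such players affect the others' payoffs only slightly, so a rough measurement of them is enough.

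The algorithm keeps every entry of $AV$ below $U$ while the total credit grows. This caps the credit of a weak player at $U/\Delta_x$, which in turn caps its number of matches.

The state consists of $4n$ numbers. Since $Q_{xy}$ depends only on the lower of the two tiers, prefix sums implement steps 3–6 in $O(n+\log T)$ operations. Step 2 is a search for one scalar $\lambda$, with $p_x=\max\{1/(nT),\,w_x/(\lambda-r_x)\}$.

| Work | Games | Regret |
|---|---|---|
| Saha and Gaillard (2022) | Condorcet winner | $O(\sum_x\log T/\Delta_x)$ |
| Dudík et al. (2015) | all | $\tilde O(\sqrt{nT})$ |
| Balsubramani et al. (2016) | unique equilibrium | $\tilde O(\sqrt{sT})$ + game-dependent term |
| Ito et al. (2025) | all | $O(\sqrt{(s-1)T}+\sum_x\log T/\Delta_x)$ |
| **Tier-Nash** | all | $\tilde O(\min\{H(\Delta),\sqrt{nT}\})$ |

*Table 1: Upper bounds on the rating regret.*

### 3.3 Tier-Nash on the Elo Scale

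Balduzzi et al. take Nash averages of the logit matrix $\Theta_{xy}=\log(P_{xy}/P_{yx})$. The model mElo$_{2k}$ states that
$$\Theta_{xy}=\theta_x-\theta_y+c_x^\top\Omega c_y,$$
with $c_x\in\mathbb R^{2k}$ and $\Omega$ skew-symmetric. For $k=0$, the gaps of $\Theta$ are the Elo gaps $\max_y\theta_y-\theta_x$.

Suppose $|\Theta_{xy}|\le B$ for a known $B$. Put $J=\lceil e^B(B+\log T)\rceil$ and $Z=\sum_{j=0}^{J-1}1/(2j+1)$. To work on this scale, we change only the observation in step 4. Draw $j\in\{0,\dots,J-1\}$ with probability $1/((2j+1)Z)$, let the pair play $2j+1$ independent matches, and take $o_t$ to be the product of their $\pm1$ outcomes.

## 4 Regret Analysis

A subscript $t$ on $V,G,D,r$ denotes the value after round $t$. On other variables it denotes the value used in round $t$. Note that $\eta_t\le1/(nL)$. All proofs are in the Appendix.

The first lemma shows that the uneven sampling creates little variance in total, however the ranks change.

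**Lemma 1.** *On every run of Algorithm 1:*

(a) $\sum_xw_{T,x}\le W$;

(b) $\sum_{t\le T}\sum_{x,y}\eta_tp_{t,x}p_{t,y}\,\kappa_{t,xy}/Q_{t,xy}\le4W$;

(c) $Q_{t,xy}\le2nL+23\sqrt{nWT}$ *for all* $t,x,y$.

Let $\mu=\sum_{t\le T}\eta_tAp_t=A(V_T-V_0)$. The next two lemmas show that the scores are optimistic and that no player gains much against the credit vector.

**Lemma 2.** *With probability at least $1-\delta/3$, we have $r_{T,x}\ge\mu_x$ for all $x$.*

**Lemma 3.** *With probability at least $1-2\delta/3$, we have $\mu_x\le U-3$, and hence $(AV_T)_x\le U-2$, for all $x$.*

These lemmas give the upper bound.

**Theorem 1.** *For every game and every equilibrium with $\Delta\neq0$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(T)\le\min\Big\{7U^2H(\Delta),\;47U\sqrt{nWT}\Big\}
\quad\text{and}\quad
\max_x(A\bar p)_x\le U\sqrt{2n/T}.$$

*Here $U=O(\log(nT/\delta)\log T\log n)$.*

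**Corollary 1.** *Let $\Delta\ne0$ be the gap vector of an equilibrium of $\Theta$. With probability at least $1-\delta$, the variant of Section 3.3 has regret at most $56JZ^2U^2H(\Delta)$ in its first $T$ matches. If $\Theta$ is an mElo$_{2k}$ game with a unique equilibrium, then $s\le2k+1$. For fixed $B$, the regret is then*

$$\tilde O\Big(\sum_{x:\Delta_x>0}\frac1{\Delta_x}+\frac{k^2}{\Delta_{\min}}\Big).$$

We now show that $H(\Delta)$ cannot be improved, even on games with a unique equilibrium. In such games $s$ is always odd (see the proof of Corollary 1). Like other instance-dependent lower bounds, ours applies to schedulers with a weak guarantee on all games.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\Delta\in[0,1/4]^n$ have an odd number $s<n$ of zero entries, and let $T\ge s^3/\Delta_{\min}^2$. Consider $n$-player games with $\pm1$ outcomes and a unique equilibrium. Suppose that on all of them a scheduler satisfies*

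$$\mathbb ER(T)\le\rho:=\frac{T\Delta_{\min}}{36s^{3/2}}. \tag{1}$$

*Then on one of them, whose gap vector is a permutation of $\Delta$, it has $\mathbb ER(T)\ge cH(\Delta)$.*

Every scheduler with worst-case regret $o(T)$ satisfies (1) for large $T$. This includes Algorithm 1 with $\delta=1/T$. For these schedulers, Theorems 1 and 2 determine the optimal regret for each such gap profile, up to logarithmic factors.

## 5 Discussions

Intransitivity adds $s^2/\Delta_{\min}$ to the cost of match scheduling. Up to logarithmic factors, nothing else about the game is needed to bound that cost, and linear memory suffices to attain it.

The proof also tolerates drift. Suppose the game $A_t$ of round $t$ depends on the past, and $A_tp^*\le-\Delta$ for fixed $p^*$ and $\Delta\ge0$. Lemmas 2 and 3 bound $\mu=\sum_t\eta_tA_tp_t$ by the same arguments. This gives $\langle\Delta,V_T\rangle\le U$, so the regret bounds remain valid.

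Three limitations remain. First, our logarithmic factors exceed the single $\log T$ known for Condorcet winners. Second, we do not know whether $s^2$ is necessary for a scheduler that is promised the gap profile and may fail on all other games. Third, our regret is measured against the equilibrium, and we make no claim about regret against the best response in hindsight. The results are theoretical, and we have not optimized the constants.

## Appendix: Theories and Proofs

Write $\mathbb E_t$ for expectation given the history before round $t$. We omit the index $t$ when working within one round.

**Proposition 1.** *If $Y_t\in[0,b]$ is adapted, then $\sum_{t\le T}Y_t\le2\sum_{t\le T}\mathbb E_tY_t+bL$ with probability at least $1-e^{-L}\ge1-\delta/3$.*

*Proof.* On $[0,1]$ we have $e^u\le1+2u$. Hence $\exp(\sum_t(Y_t-2\mathbb E_tY_t)/b)$ has mean at most one. Apply Markov's inequality. ∎

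### A.1 Proofs of Lemmas

**Proof of Lemma 1.** Credits increase by at most $1/(nL)$ per round. They therefore stay in $[1/n,T/n]$ and skip no tier, and there are at most $1+\log_2T$ tiers.

For each tier $v$, order the players who ever occupy it by arrival time, breaking ties arbitrarily. Let $j(x,v)$ be the position of $x$. Tiers never decrease, so

$$v_{t,x}=v\quad\Longrightarrow\quad\kappa_{t,x}\ge j(x,v). \tag{2}$$

Also $\sum_{v,x}1/j(x,v)\le W$, where the sum is over the pairs for which $j$ is defined.

(a) By (2), $w_{T,x}\le\sum_v1/j(x,v)$. Sum over $x$.

(b) A player gains at most $v+1/(nL)\le2v$ credit while in tier $v$. Together with (2), this gives

$$\sum_t\sum_x\frac{\eta_tp_{t,x}}{\kappa_{t,x}v_{t,x}}\le2W .$$

In any pair, the player with the lower tier has the larger rank. Thus
$$\frac{\kappa_{xy}}{Q_{xy}}\le\frac1{\kappa_xv_x}+\frac1{\kappa_yv_y},$$
and (b) follows.

(c) Write $Q_{t,xy}=nL+\kappa^2v$, where exactly $\kappa$ players have tier at least $v$ in round $t$. If $v=1/n$, then $\kappa^2v\le n$ and we are done.

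Otherwise, each of these players entered tier $v/2$ with credit at most $v/2+1/(nL)\le3v/4$, and so gained at least $v/4$ there. At least $\kappa/2$ of them have position at least $\kappa/2$ in that tier. By (2), the set $I=\{(\tau,i):\kappa_{\tau,i}\ge\kappa/2\}$ satisfies $\sum_{I}\eta_\tau p_{\tau,i}\ge\kappa v/8$. Cauchy–Schwarz, the definition of $\eta$, and (b) give

$$\Big(\frac{\kappa v}8\Big)^2
\le\Big(\sum_I\sum_j\eta_\tau p_{\tau,i}p_{\tau,j}Q_{\tau,ij}\Big)
\Big(\sum_I\sum_j\frac{\eta_\tau p_{\tau,i}p_{\tau,j}}{Q_{\tau,ij}}\Big)
\le T\cdot\frac{8W}\kappa .$$

Hence $(\kappa^2v)^2\le512\kappa WT\le512nWT$. ∎

**Proof of Lemma 2.** The symmetry of $Q$ and the skew-symmetry of $A$ give

$$\mathbb E_tg_x=\eta(Ap)_x,\qquad\mathbb E_tg_x^2\le h_x. \tag{3}$$

Since $p_x\ge1/(nT)$, we have $|g_x|\le T/(2L)$ and $h_x\le T/(2L^2)$. Thus $1\le D_{T,x}\le T^3$.

For all real $u$, $e^{u-u^2/2}\le1+u+u^2/2$. Taking $u=-\lambda g_x$ with $\lambda>0$ gives

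$$\mathbb E_t\exp\Big(\lambda(\mathbb E_tg_x-g_x)-\frac{\lambda^2}2(g_x^2+h_x)\Big)\le1 .$$

Multiply over rounds and apply Markov's inequality. With probability at least $1-e^{-L}$,

$$\mu_x-G_{T,x}\le\lambda D_{T,x}/2+L/\lambda .$$

Take a union bound over $x$ and over $\lambda=2^{-j}\sqrt L$ for integers $0\le j\le\log_4T^3$. The failure probability is at most $2nTe^{-L}\le\delta/3$. For the $j$ with $4^j\le D_{T,x}<4^{j+1}$, the right side is at most $2\sqrt{LD_{T,x}}$. ∎

**Proof of Lemma 3.** Define the potential

$$\Psi_t(r)=\max_{u\in\mathcal P}\Big\{\langle u,r\rangle+\sum_xw_{t,x}\log u_x\Big\}.$$

The weights never decrease, so $\Psi_{t+1}\le\Psi_t$. Also $\Psi_1(r_0)\le2\sqrt L$.

*Size of one update.* Fix $t$, and put

$$z_x=p_x^2(g_x^2+h_x),\qquad\sigma_x=\frac{D_{t,x}-D_{t-1,x}}{D_{t,x}}\le1 .$$

From $Q\ge nL$ and $\eta\le1/(nL)$ we get $z_x\le(nL)^{-2}$. Write $d=r_t-r_{t-1}=g+b$, where $b_x=2\sqrt L(\sqrt{D_{t,x}}-\sqrt{D_{t-1,x}})$. Then

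$$0\le p_xb_x\le2\sqrt{Lz_x\sigma_x}\le\frac{Lz_x}{w_x}+w_x\sigma_x. \tag{4}$$

Since $L\ge36$ and $w_x\ge1/n$, it follows that

$$|p_xd_x|\le3\sqrt{Lz_x}\le w_x/2. \tag{5}$$

*Change of the potential.* Let $u\in\mathcal P$, $\xi_x=u_x/p_x$ and $a_x=p_xd_x/w_x$. Optimality of $p$ gives $\sum_x(u_x-p_x)(r_{t-1,x}+w_x/p_x)\le0$. Therefore

$$\langle u,r_t\rangle+\sum_xw_x\log u_x-\Psi_t(r_{t-1})-\langle p,d\rangle
\le\sum_xw_x\big[(\xi_x-1)(a_x-1)+\log\xi_x\big].$$

The maximum of the bracket over $\xi_x>0$ is $-a_x-\log(1-a_x)$. This is at most $a_x^2$, because $|a_x|\le1/2$. Moreover, $\langle p,g\rangle=0$ for every outcome. By (4) and (5),

$$\Psi_t(r_t)-\Psi_t(r_{t-1})\le10LY_t+\sum_xw_x\sigma_x,
\qquad Y_t:=\sum_x\frac{z_x}{w_x} .$$

*Summing over rounds.* We have $\sum_t\sigma_{t,x}\le\log D_{T,x}\le3L$. By Lemma 1(a), the terms $w_x\sigma_x$ total at most $3LW$.

Next, $Y_t\le L^{-2}$. By (3) and $1/w_x\le\kappa_x$,

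$$\mathbb E_tY_t\le\sum_x2p_x^2h_x\kappa_x\le\sum_{x,y}\eta p_xp_y\frac{\kappa_{xy}}{Q_{xy}} .$$

Lemma 1(b) and Proposition 1 give $\sum_tY_t\le9W$ with probability at least $1-\delta/3$. On this event, $\Psi_T(r_T)\le2\sqrt L+93LW$.

*Conclusion.* Fix $x$ and take $u=(1-1/T)e_x+\mathbf 1/(nT)\in\mathcal P$. Since $\|\mu\|_\infty\le T/(nL)$, on the event of Lemma 2 we have

$$\Psi_T(r_T)\ge\langle u,\mu\rangle-W\log(nT)\ge\mu_x-1-LW .$$

Thus $\mu_x\le94LW+2\sqrt L+1\le U-3$. Finally, $(AV_0)_x\le1$. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 3. By skew-symmetry,

$$\langle\Delta,V_T\rangle=p^{*\top}AV_T\le U. \tag{6}$$

**Gap-dependent bound.** This part uses only (6) and the fact that $\Delta$ is a fixed nonzero vector in $[0,2]^n$.

Let $\mathcal B\subseteq[n]$ contain exactly $m\ge1$ players with positive gap, and write $\Delta(\mathcal B)=\sum_{i\in\mathcal B}\Delta_i$. By Cauchy–Schwarz, $m^2/\Delta(\mathcal B)\le\sum_{\Delta_i>0}1/\Delta_i$. Hence

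$$\frac{|\mathcal B|^2}{\Delta(\mathcal B)}\le\frac{2s^2+2m^2}{\Delta(\mathcal B)}\le2H(\Delta). \tag{7}$$

Taking $\mathcal B=[n]$ shows that $n\le4H(\Delta)$.

Consider any round and any pair with $\Delta_x+\Delta_y>0$. Put $v=\min\{v_x,v_y\}$ and $\mathcal B=\{i:v_i\ge v\}$. This set contains $x$ and $y$, and has size $\kappa_{xy}$. Credits only increase, so (6) gives $v\Delta(\mathcal B)\le U$. By (7),

$$Q_{xy}\le nL+2UH(\Delta)\le3UH(\Delta).$$

The sum of the conditional expected regrets is therefore

$$\bar R:=\sum_t\sum_{x,y}\eta_tp_{t,x}p_{t,y}Q_{t,xy}\frac{\Delta_x+\Delta_y}2
\le3UH(\Delta)\sum_t\eta_t\langle\Delta,p_t\rangle\le3U^2H(\Delta).$$

By Proposition 1, $R(T)\le2\bar R+2L$ outside an event of probability $\delta/3$. This gives $R(T)\le7U^2H(\Delta)$.

**Worst-case bound.** Using Lemma 1(c) in the same computation gives $\bar R\le U(2nL+23\sqrt{nWT})$. Since also $R(T)\le T$,

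$$R(T)\le46U\sqrt{nWT}+\min\{T,5UnL\}\le47U\sqrt{nWT}.$$

The last step uses $\min\{a,b\}\le\sqrt{ab}$ and $5L\le U$.

**Output.** Let $\nu=\|V_T\|_1$. We always have $\kappa_{xy}\min\{v_x,v_y\}\le\nu$, so $Q_{xy}\le n(L+\nu)$. Hence $\nu\ge\sum_t\eta_t\ge T/(n(L+\nu))$.

If $\nu\ge L$, then $\nu\ge\sqrt{T/(2n)}$, and Lemma 3 gives $(A\bar p)_x\le U/\nu\le U\sqrt{2n/T}$. If $\nu<L$, then $T\le2nL^2$ and the claimed bound exceeds one. ∎

### A.3 Proof of Corollary 1

Put $a=2P_{xy}-1=\tanh(\Theta_{xy}/2)$. The modified observation has mean

$$A'_{xy}=\frac1Z\sum_{j<J}\frac{a^{2j+1}}{2j+1},$$

which defines a game $A'$. The infinite series sums to $\Theta_{xy}/2$, and $1-a^2\ge e^{-B}$. Therefore

$$\Big|A'_{xy}-\frac{\Theta_{xy}}{2Z}\Big|\le\frac{a^{2J}}{1-a^2}\le\frac1T .$$

Let $\Delta'=\Delta/(2Z)\in[0,2]^n$. Lemma 3 applied to $A'$, together with $\|V_T\|_1\le T$, gives $\langle\Delta',V_T\rangle\le U$. By the first part of Section A.2, the regret of $T$ rounds, measured with $\Delta'$, is at most $7U^2H(\Delta')=14ZU^2H(\Delta)$. Each round uses between $1$ and $2J$ matches. Multiplying by $2J\cdot2Z$ proves the first claim.

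Now suppose that the equilibrium $p^*$ is unique, with support $\mathcal S$. By strict complementarity for linear programs, some equilibrium $p$ satisfies $p-\Theta p>0$ in every coordinate. Hence all gaps outside $\mathcal S$ are positive, and $|\mathcal S|=s$.

The kernel of $\Theta_{\mathcal S\mathcal S}$ is spanned by $p^*$. Otherwise, a small move within the kernel followed by normalization would give a second equilibrium. So this skew-symmetric matrix has rank $s-1$, which must be even.

In an mElo$_{2k}$ game, its columns lie in the span of $\mathbf 1$, $\theta$ and the $2k$ feature coordinates, all restricted to $\mathcal S$. The columns are orthogonal to $p^*$, whereas $\mathbf 1$ is not. Thus $s-1\le2k+1$, and parity gives $s\le2k+1$. ∎

### A.4 Proof of Theorem 2

We first show that we may work with degenerate games.

**Lemma 4.** *Let $A$ have entries in $(-1,1)$. Let $p^*$ be an equilibrium whose support $\mathcal S$ has odd size and whose gaps are positive outside $\mathcal S$. Then there are games arbitrarily close to $A$ that have $p^*$ as their unique equilibrium and the same gap vector.*

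*Proof.* The orthogonal complement $\mathcal E$ of $p^*$ in $\mathbb R^{\mathcal S}$ has even dimension and is invariant under $A_{\mathcal S\mathcal S}$. Choose a skew-symmetric $K$, supported on $\mathcal S\times\mathcal S$, with $Kp^*=0$ and $K$ invertible on $\mathcal E$.

Put $A'=A+\zeta K$, so that $A'p^*=Ap^*$. The determinant of $A'_{\mathcal S\mathcal S}$ on $\mathcal E$ is a nonzero polynomial in $\zeta$. Thus for all small $\zeta>0$, the kernel of $A'_{\mathcal S\mathcal S}$ is spanned by $p^*$.

Any equilibrium $p'$ of $A'$ satisfies $0\ge p^{*\top}A'p'=\langle\Delta,p'\rangle\ge0$. So $p'$ is supported on $\mathcal S$ and $(A'p')_{\mathcal S}=0$. Hence $p'=p^*$. ∎

For a fixed horizon and gap vector, the expected regret is continuous in the game. So (1) extends to every pair $(A,p^*)$ as in Lemma 4. A lower bound for such a pair also transfers, up to a factor of two, to a game with a unique equilibrium. It suffices to bound the two terms of $H(\Delta)$ separately. Write $d=\Delta_{\min}$.

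**The term $\sum_j1/\Delta_j$.** Let $\mathcal S$ be the zero set of $\Delta$. Define the game $F$ by $F_{jy}=-F_{yj}=-\Delta_j$ for $j\notin\mathcal S$ and $y\in\mathcal S$, with all other entries zero. The uniform distribution on $\mathcal S$ is an equilibrium with gap vector $\Delta$. Let $F^j$ be $F$ with the signs in row and column $j$ reversed.

Let $E$ be the event that at least $T/2$ matches lie within $\mathcal S$. By (1), $\mathbb P_F(E^c)\le4\rho/(Td)$.

In $F^j$, give $j$ an arbitrarily small advantage over the other players outside $\mathcal S$. Then $e_j$ is the unique equilibrium, and every member of $\mathcal S$ has gap $\Delta_j$. Applying (1) and letting the advantage vanish gives $\mathbb P_{F^j}(E)\le2\rho/(Td)$.

These two probabilities sum to at most $1/6$. The Bretagnolle–Huber inequality, $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$, gives $\mathrm{KL}(\mathbb P_F\|\mathbb P_{F^j})\ge1$. Only matches between $j$ and $\mathcal S$ contribute to this divergence, and each contributes
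$$\Delta_j\log\frac{1+\Delta_j}{1-\Delta_j}\le3\Delta_j^2 .$$
Each such match costs $\Delta_j/2$. Hence $\mathbb E_FR(T)\ge\frac16\sum_{j\notin\mathcal S}1/\Delta_j$.

**The term $s^2/d$.** For bounded $s$, this follows from the previous bound. We may therefore assume that $s$ exceeds a large absolute constant.

*Step 1: the games.* By the prime number theorem for arithmetic progressions, there is a prime $q\equiv3\pmod4$ in $[s/4,s/2]$. Let $C$ be the $q\times q$ matrix whose $(y,z)$ entry is the Legendre symbol of $y-z$. It has zero diagonal and $\pm1$ entries elsewhere, and it satisfies (Paley 1933)

$$C^\top=-C,\qquad C\mathbf 1=0,\qquad C^2=\mathbf 1\mathbf 1^\top-qI .$$

Split the players into a core $\mathcal C$ of size $q$, a set $\mathcal W$ of size $m=s+1-q\in[s/2,s]$, and a remainder $\mathcal D$. Assign the positive entries of $\Delta$, less one copy of $d$, to the members of $\mathcal D$.

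The reference game $A^0$ equals $3dC$ on the core. Each $j\in\mathcal D$ has payoff $-\Delta_j$ against every member of $\mathcal C\cup\mathcal W$. All entries not determined by these rules and skew-symmetry are zero. Put

$$\varepsilon=\frac{3d}q,\qquad M=\Big\lfloor\frac m{18\varepsilon^2}\Big\rfloor,\qquad\gamma=(8M)^{-1/2}.$$

For large $s$,

$$\frac{mq^2}{324d^2}\le M\le\frac{s^3}{648d^2}\le\frac T2,\qquad\frac{9d}{s^{3/2}}\le\gamma\le d. \tag{8}$$

We modify $A^0$ in two ways, changing only entries between $\mathcal W$ and $\mathcal C$.

In the game $A^-$, every member of $\mathcal W$ has payoff $-\gamma$ against every core player. The uniform distribution on $\mathcal C$ is an equilibrium, and all other players have gap at least $\gamma$.

For $x\in\mathcal C$, define vectors on $\mathcal C$ by

$$u^x=2\cdot\mathbf 1-2e_x+Ce_x,\qquad a^x=\mathbf 1-2Ce_x .$$

The vector $u^x$ vanishes at $x$, has entries in $\{1,3\}$ elsewhere, and sums to $2q-2$. Also $\|a^x\|_\infty\le3$. The identities for $C$ give

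$$Cu^x=a^x-qe_x,\qquad\langle a^x,u^x\rangle=\langle Cu^x+qe_x,u^x\rangle=0. \tag{9}$$

For $w\in\mathcal W$, the game $A^{x,w}$ differs from $A^0$ only in that $w$ has payoff $\varepsilon a^x_y$ against each $y\in\mathcal C$. Let $p^*$ equal $u^x/(3q)$ on $\mathcal C$, put mass $1/3$ on $w$, and spread the remaining mass $2/(3q)$ evenly over $\mathcal W\setminus\{w\}$. By (9),

$$(A^{x,w}p^*)_{\mathcal C}=\frac\varepsilon3(a^x-qe_x)-\frac\varepsilon3a^x=-de_x,
\qquad(A^{x,w}p^*)_{\mathcal W}=0 .$$

Each $j\in\mathcal D$ has payoff $-\Delta_j$. So $p^*$ is an equilibrium with support of size $s$, player $x$ has gap $d$, and the gap vector is a permutation of $\Delta$. Lemma 4 applies to $A^{x,w}$ and to $A^-$.

Thus a change of order $d/s$ in one unknown row can give any chosen core player a gap of $d$.

*Step 2: the scheduler must use the core.* Call a match a *core match* if it involves a member of $\mathcal C$. Now let $E$ be the event that at least $M$ core matches occur. Stop the history at the $M$-th core match, or at round $T$ if there are fewer. Let $\mathbb P^0,\mathbb P^-,\mathbb P^{x,w}$ be the laws of the stopped history.

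Under $A^-$, on $E^c$, at least $T/2$ matches cost at least $\gamma$ each. By (1) and (8), $\mathbb P^-(E^c)\le2\rho/(\gamma T)\le1/4$.

Moreover, $\mathrm{KL}(\mathbb P^-\|\mathbb P^0)\le M\gamma^2=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\mathbb P^0(E)\ge1/2$.

*Step 3: no core player is cleared within $M$ core matches.* Let $\Lambda^{x,w}$ be the likelihood ratio of $\mathbb P^{x,w}$ to $\mathbb P^0$. It is the product of the factors $1+\varepsilon a^x_yo$ over the matches between $w$ and core players $y$, where $o$ is the outcome for $w$. So $\Lambda^x=\prod_{w\in\mathcal W}\Lambda^{x,w}$ has at most $M$ factors.

Under $\mathbb P^0$, these outcomes are conditionally fair signs. For $|\alpha|\le3\varepsilon\le1/2$,

$$\mathbb E\frac1{1+\alpha o}=\frac1{1-\alpha^2}\le e^{18\varepsilon^2}.$$

The running product of the terms $e^{-18\varepsilon^2}/(1+\alpha o)$ is therefore a supermartingale, and
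$$\mathbb E^0[1/\Lambda^x]\le e^{18\varepsilon^2M}\le e^m .$$
Markov's inequality gives $\mathbb P^0(\Lambda^x<e^{-2m})\le e^{-m}$.

Since $qe^{-m}\le1/4$, there is an event $E'\subseteq E$ with $\mathbb P^0(E')\ge1/4$ on which $\Lambda^x\ge e^{-2m}$ for every $x\in\mathcal C$. By the AM–GM inequality, on $E'$,

$$\frac1m\sum_{w\in\mathcal W}\Lambda^{x,w}\ge(\Lambda^x)^{1/m}\ge e^{-2}\qquad\text{for all }x\in\mathcal C .$$

*Step 4: averaging.* Let $N_x$ count the matches of $x$ in the stopped history. On $E'$ we have $\sum_{x\in\mathcal C}N_x\ge M$. Hence

$$\frac1{qm}\sum_{x,w}\mathbb E^{x,w}N_x
=\frac1q\,\mathbb E^0\Big[\sum_xN_x\cdot\frac1m\sum_w\Lambda^{x,w}\Big]
\ge\frac M{4e^2q}.$$

In $A^{x,w}$, every match of $x$ costs at least $d/2$. By (8), for some pair $(x,w)$,

$$\mathbb ER(T)\ge\frac{dM}{8e^2q}\ge\frac{mq}{2592e^2d}\ge\frac{s^2}{20736e^2d}.$$

One of the two terms of $H(\Delta)$ is at least $H(\Delta)/2$. Choosing the corresponding game and applying Lemma 4 completes the proof. ∎
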